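\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SPH}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\inte}{int}

\title{The Size of Hidden Convexity in the $l_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De Lara found a convex function $\Lz$ that agrees with the
$\ell_0$ pseudonorm on the Euclidean unit sphere of $\RR^d$. We ask how small
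the description of such a convex extension can be, for $d\ge2$. We show that
the epigraph of $\Lz$ needs semidefinite lifts of size $\Omega(d)$ and
self-concordant barriers of parameter $\Omega(d)$. We then construct a convex
extension, rational inside the unit ball, whose epigraph has a lift of size
$\sqrt d\,e^{O(\sqrt{\log d})}$ and a barrier of parameter~$2$. The exponent
$1/2$ and the parameter $2$ are optimal. Among the extensions that are within a
factor $\alpha\ge2$ of $\Lz$, the least barrier parameter is
$\Theta(1+d/\alpha)$ and the least size is $\Theta(d/\alpha)+d^{1/2+o(1)}$.
Finally, within a one-parameter family that contains our extension, size
$O(\sqrt d)$ is achievable if and only if real $n\times n$ matrix
multiplication has subrank $\Omega(n^2)$.
\end{abstract}

{\bf Keywords}: $\ell_0$ pseudonorm, hidden convexity, semidefinite lift,
self-concordant barrier, progression-free set, subrank.

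\section{Introduction}

For $x\in\RR^d$, the $\ell_0$ pseudonorm $\ell_0(x)$ is the number of indices
$i$ with $x_i\neq0$. Chancelier and De Lara~\cite{CDL21} discovered that
$\ell_0(x)=\Lz(x/\norm{x})$ for all $x\neq 0$, where $\norm{\cdot}$ is the
Euclidean norm and $\Lz$ is a proper convex lower semicontinuous (lsc) function.
This hidden convexity has been extended to other norms in~\cite{CDL22}. The
function $\Lz$ has been identified as the best convex minorant of $\ell_0$ on
the unit ball in~\cite{BCDL}, and it is used in~\cite{CDL26} to bound sparse
optimization problems by convex programs.

Many convex functions agree with $\ell_0$ on the unit sphere. We call them
\emph{convex extensions}, and we compare them by two standard measures of the
complexity of their epigraphs: the size of a semidefinite lift and the
parameter of a self-concordant barrier. The variational formula for $\Lz$
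in~\cite{CDL21} involves $d$ norms. The perspective relaxation
\cite{FG06,GL10} provides another convex extension,
$\min\{\sum_i z_i \mid \sum_i x_i^2/z_i\le1,\ z\in[0,1]^d\}$, for which both
measures are $O(d)$. We know of no earlier sublinear bound. One might not expect
any, since the unit ball of the $\ell_1$ norm already needs lifts of size at
least $d+1$ \cite{GRT13}.

In this paper, we study the function
\begin{equation}\label{eq:Phi}
  \Phi(x)=\sum_{i=1}^d\frac{x_i^2}{x_i^2+1-\norm{x}^2}\,,
  \qquad \norm{x}\le1 ,
\end{equation}
where $0/0=0$, and we prove the following results for $d\ge2$.
\begin{itemize}
\item The function $\Phi$ is a convex extension with a barrier of parameter $2$
  and a lift of size $\sqrt d\,e^{O(\sqrt{\log d})}$. No convex extension has
  parameter below $2$ or size below $\sqrt{2d}-1/2$
  (Theorems~\ref{th:barrier} and~\ref{th:size}). Thus $\Phi$ is almost as small
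  as the Euclidean ball itself, whose least size is $\lceil2\sqrt{d-1}\rceil$
  by a recent result of Li and Shu~\cite{LS26}.
\item A convex extension $f$ with $\Lz/\alpha\le f\le\Lz$ needs parameter and
  size $\Omega(d/\alpha)$; this applies to $\Lz$ with $\alpha=1$. For
  $\alpha\ge2$, a single function attains both bounds, up to constant factors
  and up to adding the cost of $\Phi$
  (Theorems~\ref{th:lower} and~\ref{th:upper}).
\item For a one-parameter family containing $\Phi$, the least size of a lift
  is, up to constant factors, the least $n$ such that one product of real
  $n\times n$ matrices can perform $d$ independent scalar multiplications
  (Theorem~\ref{th:subrank}).
\end{itemize}
We leave open whether some convex extension has size $O(\sqrt d)$. Our results
are about representations: the sphere remains a nonconvex constraint, and we
claim no faster algorithm for $\ell_0$ minimization.
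\smallskip

Sect.~\ref{sec:background} contains the definitions.
Sect.~\ref{sec:Phi} is devoted to the function $\Phi$ and to its optimality.
In Sect.~\ref{sec:tight}, we establish the trade-off between complexity and
closeness to $\Lz$. In Sect.~\ref{sec:subrank}, we relate lifts to matrix
multiplication. Appendix~\ref{sec:appendix} collects the properties of lifts
and barriers that we use.

\section{Convex extensions and their complexity}\label{sec:background}

We recall the function $\Lz$ in \S\ref{ss:L0}, and the two measures of
complexity in \S\ref{ss:measures}.

Throughout, $d\ge2$. We denote by $\SPH$ and $\BB$ the Euclidean unit sphere
and ball of $\RR^d$, by $\BB_1$ the unit ball of the $\ell_1$ norm, and by
$e_1,\dots,e_d$ the canonical basis. The entrywise product of two vectors is
$x\circ z$. The vector $x_K$ agrees with $x$ on $K\subset\{1,\dots,d\}$ and
vanishes elsewhere. Matrices are real and carry the Frobenius norm and scalar
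product.

\subsection{Background on the function $\Lz$}\label{ss:L0}

Let $\norm{y}_{(l)}=\max_{|K|\le l}\norm{y_K}$ be the top-$l$ norm, with
$\norm{y}_{(0)}=0$. The function $\Lz$ is
\begin{equation}\label{eq:L0}
  \Lz(x)=\sup_{y\in\RR^d}\big(\ps{x}{y}-\Lambda(y)\big),\qquad
  \Lambda(y)=\max_{l=0,\dots,d}\big(\norm{y}_{(l)}-l\big)\ge0 .
\end{equation}

\begin{definition}
A \emph{convex extension} is a proper convex lsc function
$f:\RR^d\to\RR\cup\{+\infty\}$ such that $f=\ell_0$ on $\SPH$. For
$\alpha\ge1$, it is \emph{$\alpha$-tight} if $\Lz/\alpha\le f\le\Lz$ on $\RR^d$.
\end{definition}

By \cite[Theorem~4.1]{CDL21}, $\Lz$ is a convex extension. The function
$\Lambda$ is the Fenchel conjugate of the restriction of $\ell_0$ to
$\SPH\cup\{0\}$ \cite{CDL21,BCDL}. Hence $\Lz$ is the largest proper convex lsc
function below $\ell_0$ on that set, and every convex extension with $f(0)=0$
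satisfies $f\le\Lz$. Notice also that, by convexity, every convex extension is
finite on $\BB$ and at most $1$ on $\BB_1$.

\subsection{Background on lifts and barriers}\label{ss:measures}

We refer to \cite{GPT13,FGPST} for lifts and to \cite{NN94,N04} for barriers.

\begin{definition}
A \emph{(semidefinite) lift of size $n$} of a convex set $C$ is a representation
\[
  C=\pi\big(\{w\in\RR^N\mid M(w)\succeq0\}\big),
\]
where $\pi$ and $M$ are affine and $M(w)$ is a symmetric $n\times n$ matrix.
For a convex function $f$, we denote by $\sxc(f)$ the least size of a lift of
$\epi f$, or $+\infty$ if there is none.
\end{definition}

Affine images and affine preimages do not increase the size. By stacking
diagonal blocks, one sees that the size is subadditive under intersection.

\begin{definition}
Let $Q$ be a nonempty open convex set and $\nu\ge1$. A \emph{$\nu$-barrier} on
$Q$ is a convex $C^3$ function $F:Q\to\RR$ that tends to $+\infty$ at every
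boundary point of $Q$ and satisfies
\[
  |D^3F(p)[h,h,h]|\le2\norm{h}_p^3,\qquad
  |DF(p)[h]|\le\sqrt\nu\,\norm{h}_p
\]
for all $p\in Q$ and all $h$, where $\norm{h}_p^2=D^2F(p)[h,h]$. We denote by
$\vartheta(f)$ the infimum of the $\nu$ such that $\inte\epi f$ carries a
$\nu$-barrier.
\end{definition}

The iteration bound of the standard path-following method is proportional to
$\sqrt\nu$. We will often use the Lorentz cone
\[
  \LL=\{(a,b,v)\in\RR_+\times\RR_+\times\RR^d\mid\norm{v}^2\le ab\}.
\]
Its interior carries the $2$-barrier $F_\LL(a,b,v)=-\log(ab-\norm{v}^2)$.

\section{A small convex extension of the $\ell_0$ pseudonorm}\label{sec:Phi}

In \S\ref{ss:Phi}, we define a family of convex extensions that contains
$\Phi$. We find the least barrier parameter of a convex extension in
\S\ref{ss:barrier}, and the exponent of the least size in \S\ref{ss:size}.

\subsection{The functions $\Phi_\gamma$}\label{ss:Phi}

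\begin{definition}
For $\gamma\in\,]0,1]$, and with the convention $0/0=0$, we set
\[
  \Phi_\gamma(x)=\sum_{i=1}^d\frac{\gamma^2x_i^2}{\gamma^2x_i^2+1-\norm{x}^2}
  \quad\text{if }x\in\BB,\qquad \Phi_\gamma(x)=+\infty\quad\text{otherwise}.
\]
\end{definition}

The function in~\eqref{eq:Phi} is $\Phi=\Phi_1$. It is the familiar smoothing
$\sum_i x_i^2/(x_i^2+\varepsilon)$ of $\ell_0$ by the Geman--McClure penalty,
with $1-\norm{x}^2$ in place of $\varepsilon$. Consider the quadratic mapping
and the set
\[
  \Gamma(x,z)=\big(\norm{x}^2,\norm{z}^2,\gamma\,x\circ z\big),\qquad
  C_\gamma=\{(x,z,u)\mid u-\Gamma(x,z)\in\LL\},
\]
where $x,z\in\RR^d$. Since $\norm{x\circ z}\le\norm{x}\norm{z}$, the mapping
$\Gamma$ takes its values in $\LL$.

\begin{proposition}\label{pr:epi}
The set $C_\gamma$ is closed and convex, and
\begin{equation}\label{eq:epi}
  \epi\Phi_\gamma=\{(x,t)\mid\exists z\in\RR^d,\
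  (1,t,\gamma x)-\Gamma(x,z)\in\LL\}.
\end{equation}
The function $\Phi_\gamma$ is a convex extension, and $\Phi_\gamma(0)=0$.
\end{proposition}

\begin{proof}
The set $C_\gamma$ is closed by continuity. It is convex because, for
$\lambda\in[0,1]$ and $\xi,\xi'\in\RR^{2d}$,
\begin{equation}\label{eq:quadratic}
  \lambda\Gamma(\xi)+(1-\lambda)\Gamma(\xi')
  -\Gamma\big(\lambda\xi+(1-\lambda)\xi'\big)
  =\lambda(1-\lambda)\Gamma(\xi-\xi')\in\LL .
\end{equation}
To prove~\eqref{eq:epi}, put $s=1-\norm{x}^2$. If $s<0$, no $z$ satisfies the
condition in~\eqref{eq:epi}. If $s=0$, the condition says that $z_i=1$ whenever
$x_i\ne0$ and that $t\ge\norm{z}^2$; such a $z$ exists exactly when
$t\ge\ell_0(x)=\Phi_\gamma(x)$. If $s>0$, the condition reads
\begin{equation}\label{eq:inside}
  t\ge\sum_{i=1}^d\big(z_i^2+c_i(1-z_i)^2\big),\qquad c_i=\gamma^2x_i^2/s ,
\end{equation}
and the right-hand side has minimum $\sum_i c_i/(1+c_i)=\Phi_\gamma(x)$ over
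$z$. This gives~\eqref{eq:epi}. The set in~\eqref{eq:epi} is convex, and it is
closed because $\norm{z}^2\le t$. The remaining claims are read off the
definition.
\end{proof}

On the sphere, \eqref{eq:epi} reduces to the constraint $x_i(1-z_i)=0$ of the
complementarity formulations of $\ell_0$, see for instance~\cite{BKS16}.

\subsection{The least barrier parameter}\label{ss:barrier}

The upper bound below rests on a known device: composing a barrier of a cone
with a quadratic mapping that is concave with respect to that cone
\cite[\S5.1]{NN94}. We include the short computation. The lower bound adapts
the classical argument for a corner \cite[\S4.3]{N04}.

\begin{theorem}\label{th:barrier}
For every $\gamma\in\,]0,1]$, the function
\begin{equation}\label{eq:barrier}
  (x,t)\mapsto-\log(1-\norm{x}^2)-\log\big(t-\Phi_\gamma(x)\big)
\end{equation}
is a $2$-barrier on $\inte\epi\Phi_\gamma$. Every convex extension $f$ satisfies
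$\vartheta(f)\ge2$.
\end{theorem}

\begin{proof}
$\bullet$ We begin with~\eqref{eq:barrier}. Let
$\mathcal A(x,t,z)=(1,t,\gamma x)-\Gamma(x,z)$ and $G=F_\LL\circ\mathcal A$.
The domain $\mathcal A^{-1}(\inte\LL)$ of $G$ is open, it is convex
by~\eqref{eq:quadratic}, and $G$ tends to $+\infty$ at its boundary. Along a
line with parameter $\tau$ through a point of this domain, $\mathcal A$ equals
$u+\tau h-\frac{\tau^2}{2}k$, where $u\in\inte\LL$ and where $k\in\LL$ is twice
a value of $\Gamma$. The derivatives of $G$ along this line at $\tau=0$ are
\begin{align*}
  G'&=DF_\LL(u)[h],\\
  G''&=\norm{h}_u^2-DF_\LL(u)[k],\\
  G'''&=D^3F_\LL(u)[h,h,h]-3D^2F_\LL(u)[h,k].
\end{align*}
Put $a=\norm{h}_u$ and $b=-DF_\LL(u)[k]$. As $k$ is a recession direction of
$\LL$, Lemma~\ref{le:barrier} gives $b\ge\norm{k}_u\ge0$. Hence $G''=a^2+b\ge0$,
$(G')^2\le2a^2\le2G''$ and
\[
  (G''')^2\le(2a^3+3ab)^2=4a^6+12a^4b+9a^2b^2\le4(a^2+b)^3 .
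\]
So $G$ is a $2$-barrier. Since $\norm{z}^2<t$ on its domain,
Lemma~\ref{le:partial} shows that $\min_zG$ is a $2$-barrier too.
By~\eqref{eq:inside}, $\min_zG$ is the function~\eqref{eq:barrier}, on the set
$\{\norm{x}<1,\ t>\Phi_\gamma(x)\}=\inte\epi\Phi_\gamma$.
\smallskip

$\bullet$ Now let $f$ be a convex extension and $F$ a $\nu$-barrier on
$Q=\inte\epi f$. As $d\ge2$, $f$ is discontinuous at $e_1$, so that $e_1$ is not
interior to the domain of $f$. Let $c<1$ be a lower bound of $f$ on $\BB$. For
$T>1$, put
\[
  p=\big((1-1/T)e_1,T\big)\in Q,\qquad h=(e_1/T,0),\qquad k=(0,c-T).
\]
Neither $p+h$ nor $p+k$ is in $Q$, so that $\norm{h}_p\ge1$ and $\norm{k}_p\ge1$
by~\eqref{eq:B1}. We apply Lemma~\ref{le:barrier} to the point
$p-Th=(-e_1/T,T)\in Q$ and to the recession direction $-k$. This gives
\[
  DF(p)[h]\ge1-\frac{2+2\nu}{T},\qquad DF(p)[k]\ge1 .
\]
The point $(e_1,1)=p+h+\frac{T-1}{T-c}k$ lies in $\overline Q$. Thus
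\eqref{eq:B2} yields $\nu\ge1-\frac{2+2\nu}{T}+\frac{T-1}{T-c}$, and we let
$T\to+\infty$.
\end{proof}

\subsection{A semidefinite lift of size $d^{1/2+o(1)}$}\label{ss:size}

The set $C_\gamma$ involves the $d$ products $x_iz_i$. One block per product
would give a size of order $d$. Instead, we read all of them off one matrix
product.

\begin{proposition}\label{pr:lift}
Let $\gamma\in\,]0,1]$. Let $X,Z:\RR^d\to\RR^{n\times n}$ and
$P:\RR^{n\times n}\to\RR^d$ be linear mappings of norm at most $1$ such that
\begin{equation}\label{eq:restriction}
  P\big(X(x)Z(z)^\top\big)=\gamma\,x\circ z,\qquad\forall x,z\in\RR^d .
\end{equation}
Then $\sxc(\Phi_\gamma)\le9n$.
\end{proposition}

\begin{proof}
By~\eqref{eq:epi}, it suffices to find a lift of $C_\gamma$ of size $9n$. The
mapping $P$ is onto, so that $d\le n^2$, and $\LL$ has a lift of size $2n$ by
Lemma~\ref{le:lifts}. Since $X$ and $Z$ have norm at most $1$, there are
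$d\times d$ matrices $R,R'$ with
\[
  \norm{x}^2=\norm{X(x)}^2+\norm{Rx}^2,\qquad
  \norm{z}^2=\norm{Z(z)}^2+\norm{R'z}^2 .
\]
We claim that $(x,z,u)\in C_\gamma$ if and only if there are scalars $a,b$ and
$n\times n$ matrices $A,B,V$, with $A$ and $B$ symmetric, such that
\begin{subequations}
\begin{gather}
  \begin{pmatrix}I_n&X(x)^\top&Z(z)^\top\\ X(x)&A&V\\ Z(z)&V^\top&B\end{pmatrix}
  \succeq0,\label{eq:lift_a}\\
  (1,a,Rx)\in\LL,\qquad(1,b,R'z)\in\LL,\label{eq:lift_b}\\
  u-\big(a+\tr A,\ b+\tr B,\ P(V)\big)\in\LL .\label{eq:lift_c}
\end{gather}
\end{subequations}
These constraints have total size $3n+3\times2n=9n$.

If $(x,z,u)\in C_\gamma$, take $A=X(x)X(x)^\top$, $B=Z(z)Z(z)^\top$,
$V=X(x)Z(z)^\top$, $a=\norm{Rx}^2$ and $b=\norm{R'z}^2$. Then
\eqref{eq:lift_a} and~\eqref{eq:lift_b} hold, and the vector subtracted from $u$
in~\eqref{eq:lift_c} is $\Gamma(x,z)$.

Conversely, suppose that the constraints hold, and put
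\[
  A'=A-X(x)X(x)^\top,\qquad B'=B-Z(z)Z(z)^\top,\qquad V'=V-X(x)Z(z)^\top .
\]
The Schur complement
$\big(\begin{smallmatrix}A'&V'\\V'^\top&B'\end{smallmatrix}\big)$ of $I_n$
in~\eqref{eq:lift_a} is positive semidefinite. Its $2\times2$ principal minors
give $(V'_{ij})^2\le A'_{ii}B'_{jj}$. Summing over $i,j$, we get
$\norm{P(V')}^2\le\norm{V'}^2\le\tr A'\,\tr B'$. Together
with~\eqref{eq:restriction} and~\eqref{eq:lift_b}, this shows that
\[
  \big(a+\tr A,b+\tr B,P(V)\big)-\Gamma(x,z)
  =\big(a-\norm{Rx}^2+\tr A',\ b-\norm{R'z}^2+\tr B',\ P(V')\big)
\]
belongs to $\LL$. Adding~\eqref{eq:lift_c}, we obtain $u-\Gamma(x,z)\in\LL$.
\end{proof}

To obtain~\eqref{eq:restriction} with $n$ close to $\sqrt d$, we use Behrend's
theorem~\cite{B46}: there is $c>0$ such that, for every $N$, some set
$\Sigma\subset\{1,\dots,N\}$ with $|\Sigma|\ge Ne^{-c\sqrt{\log N}}$ contains no
solution of $s+s'=2s''$ other than $s=s'=s''$. The passage from $\Sigma$ to
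matrices is the construction of Ruzsa and Szemer\'edi~\cite{RS78}.
Progression-free sets also serve to isolate products in fast matrix
multiplication~\cite{CW90}.

\begin{theorem}\label{th:size}
There is an absolute constant $C$ such that
\[
  \sxc(\Phi)\le\sqrt d\;e^{C\sqrt{\log d}} .
\]
Every convex extension $f$ satisfies $\sxc(f)\ge\sqrt{2d}-1/2$.
\end{theorem}

\begin{proof}
$\bullet$ We prove the upper bound. Diagonal matrices
satisfy~\eqref{eq:restriction} with $n=d$ and $\gamma=1$, so we may assume that
$d$ is large. Then $N=\lceil\sqrt d\,e^{c\sqrt{\log d}}\rceil$ is at most $d$,
and Behrend's set satisfies $N|\Sigma|\ge d$. Choose $d$ distinct pairs
$(p_i,s_i)\in\{1,\dots,N\}\times\Sigma$. With $n=3N$, and with $E_{p,q}$ the
elementary matrices, define
\[
  X(x)=\sum_{i=1}^dx_iE_{p_i,\,p_i+s_i},\qquad
  Z(z)=\sum_{j=1}^dz_jE_{p_j+2s_j,\,p_j+s_j},\qquad
  P(V)_k=V_{p_k,\,p_k+2s_k}.
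\]
Each of the three mappings uses $d$ distinct matrix entries, hence has
norm~$1$. The product $x_iz_j$ appears in $P(X(x)Z(z)^\top)_k$ exactly when
\[
  p_i+s_i=p_j+s_j,\qquad p_i=p_k,\qquad p_j+2s_j=p_k+2s_k .
\]
These equations imply $s_i+s_j=2s_k$, hence $s_i=s_j=s_k$, hence $p_i=p_j=p_k$.
So they hold if and only if $i=j=k$. This is~\eqref{eq:restriction} with
$\gamma=1$, and Proposition~\ref{pr:lift} gives $\sxc(\Phi)\le27N$.
\smallskip

$\bullet$ We prove the lower bound. The convex set $\{f\le1\}$ contains $\BB_1$
and meets $\SPH$ only at the points $\pm e_i$. If it contained a point $x$ with
$\norm{x}>1$, it would contain a neighborhood of $x/\norm{x}$, hence infinitely
many points of $\SPH$. So $\BB_1\subset\{f\le1\}\subset\BB$. If $n=\sxc(f)$ is
finite, this set has a lift $(\pi,M)$ of size $n$. As the set contains no line,
the linear part of $\pi$ vanishes on the kernel of the linear part of $M$. The
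former has rank $d$ and the latter has rank at most $n(n+1)/2$. Therefore
$2d\le n(n+1)\le(n+1/2)^2$.
\end{proof}

\section{Complexity versus closeness to the function $\Lz$}\label{sec:tight}

Inside the ball, $\Phi$ can be much smaller than $\Lz$. We show in
\S\ref{ss:lower} that any extension of sublinear complexity must lose an
unbounded factor, and in \S\ref{ss:upper} that our estimate of the loss has the
right order.

\subsection{Lower bounds for tight extensions}\label{ss:lower}

We need a bound that applies to every approximation of $\BB_1$ and to every
lift of it. The choice of signs in the following proof is the usual cotype
argument for the cube. For the related use of type constants against
polyhedral approximations, see~\cite{BV08}.

\begin{proposition}\label{pr:cross}
Let $F$ be a $\nu$-barrier on a bounded open convex set $Q\subset\RR^N$. Let
$\pi:\RR^N\to\RR^d$ be affine, with
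$\BB_1\subset\pi(\overline Q)\subset\rho\BB_1$. Then $\nu\ge d/(50\rho^2)$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the linear part of $\pi$, and let
\[
  \psi(y)=\max_{w\in Q}\big(\ps{y}{\pi(w)}-F(w)\big),\qquad y\in\RR^d .
\]
As $Q$ is bounded, the maximum is attained, and $\nabla^2F$ is positive definite
by~\eqref{eq:B1}. The maximizer $w=w(y)$ solves $\nabla F(w)=\Pi^\top y$. By the
implicit function theorem, $\psi$ is $C^2$ and
$\nabla^2\psi(y)=\Pi\,\nabla^2F(w)^{-1}\Pi^\top$.

Put $\eta=\nu/\rho$ and suppose that $\norm{y}_\infty\le\eta$. Then
$\ps{y}{\pi(\cdot)}\le\nu$ on $Q$, so that
\begin{equation}\label{eq:psi}
  \psi(y)\le\psi(0)+\nu .
\end{equation}
Fix $i$, and choose $w^\pm\in\overline Q$ with $\pi(w^\pm)=\pm e_i$. At
$w=w(y)$, Lemma~\ref{le:barrier} gives
\[
  \norm{w^\pm-w}_w\le2+2\nu+\ps{y}{\pi(w)\mp e_i}.
\]
Adding the two inequalities, we get $\norm{w^+-w^-}_w\le4+6\nu\le10\nu$. By the
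Cauchy--Schwarz inequality,
\[
  2=\ps{\Pi^\top e_i}{w^+-w^-}\le10\nu\sqrt{\partial_i^2\psi(y)} .
\]
Thus $\partial_i^2\psi\ge1/(25\nu^2)$ on the cube $[-\eta,\eta]^d$. For a point
$y$ of this cube with $y_i=0$, it follows that
\[
  \frac{\psi(y+\eta e_i)+\psi(y-\eta e_i)}{2}
  \ge\psi(y)+\frac{\eta^2}{50\nu^2}=\psi(y)+\frac1{50\rho^2}.
\]
Start from $y=0$ and take the better sign for $i=1,\dots,d$ in turn. We reach a
vertex $y$ of the cube with $\psi(y)\ge\psi(0)+d/(50\rho^2)$. The result follows
from~\eqref{eq:psi}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\alpha\ge1$. Every $\alpha$-tight convex extension $f$ satisfies
\[
  \vartheta(f)\ge\frac{d}{50\alpha},\qquad\sxc(f)\ge\frac{d}{50\alpha}-1 .
\]
In particular, $\vartheta(\Lz)\ge d/50$ and $\sxc(\Lz)\ge d/50-1$.
\end{theorem}

\begin{proof}
For $y=2\norm{x}_1\operatorname{sign}(x)$, we have $\ps{x}{y}=2\norm{x}_1^2$ and
$\norm{y}_{(l)}-l\le2\norm{x}_1\sqrt l-l\le\norm{x}_1^2$. Hence
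$\Lz(x)\ge\norm{x}_1^2$ by~\eqref{eq:L0}, and therefore
\begin{equation}\label{eq:sandwich}
  \BB_1\subset\{f\le t\}\subset\sqrt{\alpha t}\;\BB_1,\qquad\forall t\ge1 .
\end{equation}

$\bullet$ Let $F$ be a $\nu$-barrier on $\inte\epi f$, and let $t>1$. Then
$F(\cdot,t)$ is a $\nu$-barrier on an open convex set that contains $\inte\BB_1$
and is contained in $\sqrt{\alpha t}\,\BB_1$. Proposition~\ref{pr:cross} gives
$\nu\ge d/(50\alpha t)$, and we let $t\to1$.

$\bullet$ Suppose that $n=\sxc(f)$ is finite. By Lemma~\ref{le:lifts}, the set
$\{f\le1\}$ has a lift $(\pi,M)$ of size $n$ with $M(w_0)\succ0$ for some $w_0$.
Take $R$ so large that the open ball of radius $R$ contains $w_0$ and a feasible
preimage of each $\pm e_i$. The function
$-\log\det M(w)-\log(R^2-\norm{w}^2)$ is an $(n+1)$-barrier on
$Q=\{M(w)\succ0,\ \norm{w}<R\}$. The chosen preimages lie in $\overline Q$, so
that $\BB_1\subset\pi(\overline Q)\subset\sqrt\alpha\,\BB_1$
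by~\eqref{eq:sandwich}. Proposition~\ref{pr:cross} gives $n+1\ge d/(50\alpha)$.
\end{proof}

\subsection{Matching extensions}\label{ss:upper}

We take the maximum of $\Phi$, which is exact on the sphere, and of a
perspective relaxation over groups of coordinates, which controls the interior.

\begin{theorem}\label{th:upper}
There is an absolute constant $C'$ such that, for every $\alpha\ge2$, some
$\alpha$-tight convex extension $f$ satisfies both
\[
  \vartheta(f)\le\frac{9d}{\alpha}+9\qquad\text{and}\qquad
  \sxc(f)\le\frac{6d}{\alpha}+\sqrt d\;e^{C'\sqrt{\log d}} .
\]
\end{theorem}

\begin{proof}
Let $\beta=\lfloor\alpha\rfloor-1\ge\alpha/3$. Partition $\{1,\dots,d\}$ into
$m=\lceil d/\beta\rceil\le3d/\alpha+1$ nonempty sets $K_1,\dots,K_m$ with at most
$\beta$ elements each. Consider the following convex constraints on $(x,t)$ and
on auxiliary variables $z,w\in\RR^m$ and $\lambda\in\RR$:
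\begin{subequations}\label{eq:group}
\begin{gather}
  (z_j,w_j,x_{K_j})\in\LL\quad(j=1,\dots,m),\qquad\sum_jw_j\le\lambda,
  \label{eq:group_a}\\
  z_j\le\lambda\quad(j=1,\dots,m),\qquad\sum_jz_j\le t,\qquad
  \lambda\le t,\qquad\lambda\le1 .\label{eq:group_b}
\end{gather}
\end{subequations}
They confine the auxiliary variables to $[0,1]$, they force $t\ge0$, and they
remain true when $t$ increases. So their projection on $(x,t)$ is the epigraph
of a nonnegative convex lsc function $g$. We set $f=\max(\Phi,g)$.
\smallskip

$\bullet$ We show that $f$ is a convex extension and that $f\le\Lz$. For
$x\in\SPH$, take $\lambda=1$, $w_j=\norm{x_{K_j}}^2$ and $t=\ell_0(x)$, with
$z_j=1$ if $x_{K_j}\ne0$ and $z_j=0$ otherwise. This point
satisfies~\eqref{eq:group}, so $g\le\ell_0=\Phi$ on $\SPH$. Setting all variables
to zero gives $g(0)=0$. Hence $f$ is a convex extension with $f(0)=0$, and
$f\le\Lz$ by \S\ref{ss:L0}.
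\smallskip

$\bullet$ We show that $f\ge\Lz/\alpha$. Suppose that~\eqref{eq:group} holds.
If $\lambda=0$, then $x=0$ and $\Lz(x)=0\le\alpha t$. Otherwise, let
$k=\min(d,\lceil\beta t/\lambda\rceil)$. For every $y\in\RR^d$,
\[
  \ps{x}{y}\le\sum_j\sqrt{w_jz_j}\,\norm{y_{K_j}}
  \le\lambda\Big(\sum_j\frac{z_j}{\lambda}\norm{y_{K_j}}^2\Big)^{1/2}
  \le\lambda\norm{y}_{(k)}\le\lambda k+\Lambda(y).
\]
The third inequality holds because the $y_i^2$ receive weights in $[0,1]$ with
sum at most $k$. The last one uses $\lambda\le1$ and $\Lambda\ge0$.
By~\eqref{eq:L0}, we get $\Lz(x)\le\lambda k\le\beta t+\lambda\le\alpha t$.
Hence $\Lz\le\alpha g\le\alpha f$.
\smallskip

$\bullet$ We bound $\vartheta(f)$. The system~\eqref{eq:group} is strictly
feasible: take $x=0$, $t=1$, $\lambda=1/2$ and $z_j=w_j=1/(4m)$. It consists of
$m$ Lorentz constraints and $m+4$ linear ones, so the sum of their logarithmic
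barriers has parameter $3m+4$. Lemma~\ref{le:partial} gives a $(3m+4)$-barrier
on $\inte\epi g$. Adding~\eqref{eq:barrier}, we obtain
$\vartheta(f)\le3m+6\le9d/\alpha+9$.
\smallskip

$\bullet$ We bound $\sxc(f)$. Let $b=\lceil\sqrt d\rceil$. Write the components
of $x$ indexed by $K_j$ in $\lceil|K_j|/b\rceil$ rows of length $b$, padded with
zeros. Together, these rows form a matrix $\Xi(x)$ with at most $m+b$ rows. Let
$\Delta(z)$ be the diagonal matrix that carries $z_j$ on the rows of $K_j$. A
vector $w$ satisfying~\eqref{eq:group_a} exists if and only if $z\ge0$ and
$\sum_j\norm{x_{K_j}}^2/z_j\le\lambda$, where $0/0=0$ and $c/0=+\infty$ for
$c>0$. By the Schur complement, this holds if and only if some symmetric matrix
$W$ satisfies
\[
  \begin{pmatrix}\Delta(z)&\Xi(x)\\ \Xi(x)^\top&W\end{pmatrix}\succeq0,\qquad
  \tr W\le\lambda .
\]
With~\eqref{eq:group_b}, we get $\sxc(g)\le2m+2b+4$. We conclude by
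$\sxc(f)\le\sxc(\Phi)+\sxc(g)$ and Theorem~\ref{th:size}.
\end{proof}

By Theorems~\ref{th:barrier}, \ref{th:size}, \ref{th:lower} and~\ref{th:upper},
for $\alpha\ge2$, the least barrier parameter of an $\alpha$-tight extension is
$\Theta(1+d/\alpha)$ and its least size is $\Theta(d/\alpha)+d^{1/2+o(1)}$. For
$\alpha=d^{\,a}$ with fixed $a>0$, the least size is $d^{\max(1-a,\,1/2)+o(1)}$.

\section{Lifts and the subrank of matrix multiplication}\label{sec:subrank}

We now show that matrix multiplication is present in every lift of
$\Phi_\gamma$. We establish a general constraint on third derivatives in
\S\ref{ss:cubic}, and we apply it in \S\ref{ss:equivalence}.

\begin{definition}
We denote by $\mu(d)$ the least $n$ for which there are linear mappings
$X,Z,Y:\RR^d\to\RR^{n\times n}$ such that
\begin{equation}\label{eq:subrank}
  \tr\big(X(u)Z(v)^\top Y(w)\big)=\sum_{i=1}^du_iv_iw_i,\qquad
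  \forall u,v,w\in\RR^d .
\end{equation}
The \emph{subrank} of real $n\times n$ matrix multiplication is the largest $d$
with $\mu(d)\le n$.
\end{definition}

We also allow $d=1$ here. We have $\sqrt d\le\mu(d)\le d$, and
$\mu(d+1)\le\mu(d)+1$ by adding a diagonal entry. If limits of mappings are
allowed in~\eqref{eq:subrank}, Strassen~\cite{S87} showed that
$\lceil3n^2/4\rceil$ products can be reached. To our knowledge, it is not known
whether the subrank itself is $\Omega(n^2)$, that is, whether
$\mu(d)=O(\sqrt d)$.

\subsection{Third derivatives of functions with a small lift}\label{ss:cubic}

The first step below is the factorization theorem of~\cite{GPT13}. We apply it
to the Bregman divergence as in \cite[\S3.5]{FGPST}, with semialgebraic factors
as in~\cite{F21}. The second step reads the third derivative off the asymmetry
of this divergence, as is customary in information geometry.

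\begin{proposition}\label{pr:cubic}
Let $f$ be a convex function on $\RR^d$ whose epigraph has a lift of size $n$.
Suppose that $f$ is finite and $C^3$ on a nonempty open set $U$. Then there are
a point $a\in U$ and linear mappings $X,Z,Y:\RR^d\to\RR^{6n\times6n}$ such that
\[
  D^3f(a)[u,v,w]=\tr\big(X(u)Z(v)^\top Y(w)\big),\qquad\forall u,v,w\in\RR^d .
\]
\end{proposition}

\begin{proof}
We may assume that $U$ is an open ball. By Lemma~\ref{le:lifts}, we may also
assume that the lift $(\pi,M)$ has a point where $M\succ0$.
\smallskip

$\bullet$ We factor the divergence
$\delta(x,y)=f(x)-f(y)-\ps{\nabla f(y)}{x-y}$. For $y\in U$, consider the affine
function
\[
  \lambda_y(\omega)=t-f(y)-\ps{\nabla f(y)}{x-y},\qquad
  \text{where }(x,t)=\pi(\omega).
\]
Its minimum on $\{M(\omega)\succeq0\}$ is $0$. By duality under the Slater
condition, there is $B(y)\succeq0$ such that the affine function
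$\omega\mapsto\lambda_y(\omega)-\tr(M(\omega)B(y))$ has infimum $0$ on the whole
space. This function is therefore identically zero. For $x\in U$, choose a
feasible $\omega(x)$ with $\pi(\omega(x))=(x,f(x))$. With
$S(x)=M(\omega(x))^{1/2}$ and $T(y)=B(y)^{1/2}$, we obtain
\begin{equation}\label{eq:factor}
  \delta(x,y)=\norm{S(x)T(y)}^2,\qquad\forall x,y\in U .
\end{equation}
In particular, $S(x)T(x)=0$ on $U$.

The function $f$ is semialgebraic by the Tarski--Seidenberg theorem, and so are
the conditions that define $\omega(x)$ and $B(y)$. By semialgebraic choice, we
can take $S$ and $T$ semialgebraic. Then they are $C^3$ on a dense open subset of
$U$ (see~\cite{vdD98} for both facts). Let $a$ be a point of this subset.
\smallskip

$\bullet$ We expand~\eqref{eq:factor} at $a$. Fix $v\in\RR^d$ and write
\[
  S(a+\tau v)=S_0+\tau S_1+\tau^2S_2+O(\tau^3),\qquad
  T(a+\tau v)=T_0+\tau T_1+\tau^2T_2+O(\tau^3).
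\]
All these matrices are symmetric, and $S_1,T_1$ are linear in $v$. The identity
$ST=0$ gives
\begin{equation}\label{eq:orders}
  S_0T_0=0,\qquad S_0T_1=-S_1T_0,\qquad S_0T_2+S_2T_0=-S_1T_1 .
\end{equation}
Let $\kappa=D^3f(a)[v,v,v]$. The coefficient of $\tau^3$ is $\kappa/6$ in
$\delta(a+\tau v,a)$, and it is $\kappa/3$ in $\delta(a,a+\tau v)$.
By~\eqref{eq:factor} and~\eqref{eq:orders},
\[
  \frac\kappa6=2\ps{S_1T_0}{S_2T_0},\qquad
  \frac\kappa3=2\ps{S_0T_1}{S_0T_2}=-2\ps{S_1T_0}{S_0T_2}.
\]
We subtract the first equality from the second and use~\eqref{eq:orders} once
more. The terms $S_2$ and $T_2$ disappear:
\[
  \kappa=12\ps{S_1T_0}{S_1T_1}=\tr\big((12\,T_0S_1)\,S_1\,T_1\big).
\]
So $D^3f(a)[v,v,v]=\tr(L_1(v)L_2(v)L_3(v))$ for three linear mappings
$L_1,L_2,L_3:\RR^d\to\RR^{n\times n}$.
\smallskip

$\bullet$ We polarize. The value $D^3f(a)[u,v,w]$ is the average of
$\tr(L_1(\cdot)L_2(\cdot)L_3(\cdot))$ over the six orderings of $u,v,w$. The
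trace is invariant under cyclic shifts and transposition. Hence each of the six
terms, with its factor $1/6$, has the form $\tr(X_k(u)Z_k(v)^\top Y_k(w))$. We
take $X,Z,Y$ block diagonal with these six blocks.
\end{proof}

\subsection{The least size in the family $\Phi_\gamma$}\label{ss:equivalence}

\begin{theorem}\label{th:subrank}
We have
\[
  \frac{\mu(d)-4}{6}\le\min_{\gamma\in]0,1]}\sxc(\Phi_\gamma)\le9\mu(d).
\]
In particular, this minimum is $O(\sqrt d)$ if and only if the subrank of real
$n\times n$ matrix multiplication is $\Omega(n^2)$.
\end{theorem}

\begin{proof}
$\bullet$ For the upper bound, take $X,Z,Y$ as in~\eqref{eq:subrank} with
$n=\mu(d)$, and define $P$ by $\ps{P(V)}{w}=\tr(VY(w))$. Then
$P(X(x)Z(z)^\top)=x\circ z$. After multiplying $X,Z,P$ by a small positive
number, the assumptions of Proposition~\ref{pr:lift} hold for some
$\gamma\in\,]0,1]$.
\smallskip

$\bullet$ For the lower bound, we may assume that $d\ge5$. Fix $\gamma$ and let
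$n=\sxc(\Phi_\gamma)$. Apply Proposition~\ref{pr:cubic} to
\[
  U=\{x\mid x_1>0,\dots,x_d>0,\ \norm{x}^2<1/2\},
\]
and let $a\in U$ be the resulting point. On $U$, we have
$\Phi_\gamma(x)=\sum_i\varphi(x_i,1-\norm{x}^2)$, with
$\varphi(\xi,s)=1-(1+\gamma^2\xi^2/s)^{-1}$. Put $s=1-\norm{a}^2$ and
$\eta_i=\gamma a_i/\sqrt s\in\,]0,1[$. Then
\[
  c_i=\partial_\xi^3\varphi(a_i,s)
  =-\frac{\gamma^3}{s^{3/2}}\,\frac{24\eta_i(1-\eta_i^2)}{(1+\eta_i^2)^4}\ne0 .
\]
If $\ps{a}{v}=0$, then $1-\norm{a+\tau v}^2=s-\tau^2\norm{v}^2$, and therefore
\[
  D^3\Phi_\gamma(a)[v,v,v]=\sum_ic_iv_i^3
  -6\norm{v}^2\sum_i\partial_\xi\partial_s\varphi(a_i,s)\,v_i .
\]
Let $H$ be the subspace, of codimension at most $2$, on which both $\ps{a}{v}$
and the last sum vanish. By polarization,
\begin{equation}\label{eq:diagonal}
  D^3\Phi_\gamma(a)[u,v,w]=\sum_ic_iu_iv_iw_i,\qquad\forall u,v,w\in H .
\end{equation}

Choose a set $I$ of at least $d-2$ indices such that the coordinate projection
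$H\to\RR^I$ is bijective. The subspace $H'$ of the vectors of $H$ that vanish
outside $I$ has dimension at least $d-4$. Choose $J\subset I$ such that
$H'\to\RR^J$ is bijective; then $|J|\ge d-4$. Let $H''$ consist of the vectors of
$H$ that vanish on $I\setminus J$, so that $H''\to\RR^J$ is bijective too. For
$u\in H'$ and $v,w\in H''$, only the indices in $J$ contribute
to~\eqref{eq:diagonal}. We parametrize $u$, $v$ and $w$ by $(c_iu_i)_{i\in J}$,
$(v_i)_{i\in J}$ and $(w_i)_{i\in J}$. The mappings of
Proposition~\ref{pr:cubic} then satisfy~\eqref{eq:subrank} on $\RR^J$. Hence
$\mu(d)\le\mu(|J|)+4\le6n+4$.
\end{proof}

\section{Conclusion}

The function $\Lz$ is the best convex minorant of $\ell_0$ on the ball, and it
needs size and barrier parameter $\Omega(d)$. Agreement with $\ell_0$ on the
sphere is much cheaper: it costs size $d^{1/2+o(1)}$ and parameter exactly $2$.
Staying within a factor $\alpha\ge2$ of $\Lz$ inside the ball brings a term of
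order $d/\alpha$ into both measures.

For the least size of a convex extension, a factor $e^{O(\sqrt{\log d})}$ still
separates our two bounds. For the family $\Phi_\gamma$, closing this gap amounts
to finding the order of the subrank of real matrix multiplication. We do not
know whether this equivalence holds for the class of all convex extensions.

\appendix
\section{Appendix}\label{sec:appendix}

The results of this Appendix are standard; we state them in the form used above.

\subsection{Properties of lifts}

The first item is the construction behind the small lifts of the Euclidean
ball, see \cite[Example~1.5]{T18} and~\cite{LS26}.

\begin{lemma}\label{le:lifts}\leavevmode
\begin{itemize}
\item If $d\le n^2$, the cone $\LL$ has a lift of size $2n$.
\item A nonempty set with a lift of size $n$ has one, $(\pi,M)$, of size $n$ such
  that $M(w_0)\succ0$ for some $w_0$.
\end{itemize}
\end{lemma}

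\begin{proof}
$\bullet$ Let $\iota:\RR^d\to\RR^{n\times n}$ be a linear isometry. By the Schur
complement when $a>0$, and directly when $a\le0$, we have $(a,b,v)\in\LL$ if and
only if
$\big(\begin{smallmatrix}aI_n&\iota(v)\\ \iota(v)^\top&B\end{smallmatrix}\big)
\succeq0$ for some symmetric $B$ with $\tr B=b$.

$\bullet$ Restrict $w$ to the affine hull of $\{M\succeq0\}$, and let $w_0$ be a
relative interior point of this set. For $u\in\ker M(w_0)$, the affine function
$u^\top M(w)u$ is nonnegative near $w_0$ and vanishes at $w_0$, hence everywhere.
So $M(w)u=0$ near $w_0$, hence everywhere. Adding to $M$ the orthogonal projector
onto $\ker M(w_0)$ leaves $\{M\succeq0\}$ unchanged and makes $M(w_0)$ positive
definite.
\end{proof}

\subsection{Properties of barriers}

We use the following facts from \cite[Chapters~2 and~5]{NN94}. Provided that the
resulting domain is nonempty, parameters add under sums and are preserved under
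affine substitutions. The functions $-\log t$ and $-\log(R^2-\norm{w}^2)$ are
$1$-barriers, and $-\log\det$ is an $n$-barrier on the positive definite
$n\times n$ matrices. If $F$ is a $\nu$-barrier on $Q$ and $p\in Q$, then
\begin{subequations}
\begin{align}
  &\norm{h}_p<1\ \Rightarrow\ p+h\in Q,\label{eq:B1}\\
  &DF(p)[q-p]\le\nu,\qquad\forall q\in\overline Q,\label{eq:B2}\\
  &\norm{h}_{p+\tau h}\ge\frac{\norm{h}_p}{1+\tau\norm{h}_p},\qquad
    \text{if }\tau\ge0\text{ and }p+\tau h\in Q .\label{eq:B3}
\end{align}
\end{subequations}

\begin{lemma}\label{le:barrier}
Let $F$ be a $\nu$-barrier on $Q$, and let $p\in Q$. For every
$q\in\overline Q$,
\[
  \norm{q-p}_p\le2+2\nu+DF(p)[p-q].
\]
For every recession direction $h$ of $\overline Q$, we have
$\norm{h}_p\le-DF(p)[h]$.
\end{lemma}

\begin{proof}
Put $r=\norm{q-p}_p$ and $\phi(\tau)=F(p+\tau(q-p))$ for $\tau\in[0,1[$.
By~\eqref{eq:B3},
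\[
  \phi'(1/2)-\phi'(0)\ge\int_0^{1/2}\frac{r^2\,d\tau}{(1+\tau r)^2}
  =\frac{r^2}{2+r}\ge r-2 .
\]
By~\eqref{eq:B2} at the midpoint of $p$ and $q$, we have $\phi'(1/2)\le2\nu$.
This proves the first claim. For the second, take $q=p+Th$, divide by $T$ and let
$T\to+\infty$.
\end{proof}

\begin{lemma}\label{le:partial}
Let $G$ be a $C^\infty$ $\nu$-barrier on $Q\subset\RR^m\times\RR^k$. Suppose that,
for $(p,z)\in Q$, $z$ stays bounded when $p$ does. Then $F(p)=\min_zG(p,z)$ is a
$\nu$-barrier on the projection of $Q$ on $\RR^m$.
\end{lemma}

\begin{proof}
The fibers of $Q$ are bounded, so the Hessian of $G$ in $z$ is positive definite
by~\eqref{eq:B1}. Hence the minimizer $z(p)$ exists, is unique and is smooth. If
$p$ tends to a boundary point of the projection, then $(p,z(p))$ stays bounded
and its cluster points are boundary points of $Q$. So $F(p)\to+\infty$.

Let $c(\tau)=(p+\tau h,z(p+\tau h))$. The form $DG(c)$ vanishes on
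$\{0\}\times\RR^k$ for all $\tau$, hence so does its derivative
$D^2G(c)[c',\cdot]$. As $c''\in\{0\}\times\RR^k$, the first three derivatives of
$F(p+\tau h)=G(c(\tau))$ are $DG(c)[c']$, $D^2G(c)[c',c']$ and
$D^3G(c)[c',c',c']$. Thus $F$ inherits convexity and both barrier inequalities
from $G$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV08} A.~Barvinok and E.~Veomett.
The computational complexity of convex bodies. arXiv:math/0610325, 2006.

\bibitem{B46} F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc. Nat. Acad. Sci. USA}, 32:331--332, 1946.

\bibitem{BCDL} T.~Bittar, J.-P. Chancelier, and M.~De~Lara.
Best convex lower approximations of the $l_0$ pseudonorm on unit balls.
arXiv:2105.14983, 2021.

\bibitem{BKS16} O.~Burdakov, C.~Kanzow, and A.~Schwartz.
Mathematical programs with cardinality constraints: reformulation by
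complementarity-type conditions and a regularization method.
\emph{SIAM J. Optim.}, 26(1):397--425, 2016.

\bibitem{CDL21} J.-P. Chancelier and M.~De~Lara.
Hidden convexity in the $l_0$ pseudonorm.
\emph{J. Convex Anal.}, 28(1):203--236, 2021. arXiv:1906.04038.

\bibitem{CDL22} J.-P. Chancelier and M.~De~Lara.
Capra-convexity, convex factorization and variational formulations for the
$l_0$ pseudonorm. arXiv:2002.01314, 2020.

\bibitem{CDL26} J.-P. Chancelier and M.~De~Lara.
Conditional infimum, hidden convexity and S-procedure. arXiv:2609.24661, 2026.

\bibitem{CW90} D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions.
\emph{J. Symbolic Comput.}, 9(3):251--280, 1990.

\bibitem{vdD98} L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{F21} H.~Fawzi.
The set of separable states has no finite semidefinite representation except in
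dimension $3\times2$. arXiv:1905.02575, 2019.

\bibitem{FGPST} H.~Fawzi, J.~Gouveia, P.~A. Parrilo, J.~Saunderson, and
R.~R. Thomas. Lifting for simplicity: concise descriptions of convex sets.
\emph{SIAM Review}, 64(4):866--918, 2022.

\bibitem{FG06} A.~Frangioni and C.~Gentile.
Perspective cuts for a class of convex 0--1 mixed integer programs.
\emph{Math. Program.}, 106:225--236, 2006.

\bibitem{GPT13} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
\emph{Math. Oper. Res.}, 38(2):248--264, 2013.

\bibitem{GRT13} J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas.
Polytopes of minimum positive semidefinite rank.
\emph{Discrete Comput. Geom.}, 50(3):679--699, 2013.

\bibitem{GL10} O.~G\"unl\"uk and J.~Linderoth.
Perspective reformulations of mixed integer nonlinear programs with indicator
variables. \emph{Math. Program.}, 124:183--205, 2010.

\bibitem{LS26} G.~Li and K.~Shu.
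Bounds on the semidefinite programming complexity of the Euclidean ball.
arXiv:2609.21089, 2026.

\bibitem{N04} Yu.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NN94} Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{RS78} I.~Z. Ruzsa and E.~Szemer\'edi.
Triple systems with no six points carrying three triangles.
\emph{Colloq. Math. Soc. J\'anos Bolyai}, 18:939--945, 1978.

\bibitem{S87} V.~Strassen.
Relative bilinear complexity and matrix multiplication.
\emph{J. Reine Angew. Math.}, 375/376:406--443, 1987.

\bibitem{T18} R.~R. Thomas.
Spectrahedral lifts of convex sets. In \emph{Proceedings of the International
Congress of Mathematicians}, pages 3819--3842, 2018.

\end{thebibliography}

\end{document}
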